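\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\pr}{P}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\ml}{{\mathrm{ML}}}
\newcommand{\vs}{{\mathrm{VS}}}
\newcommand{\ps}{{\mathrm{PS}}}
\newcommand{\rct}{{\mathrm{RCT}}}
\newcommand{\ec}{{\mathrm{EC}}}

\begin{document}
\begin{center}
{\LARGE\bf When Does Model-Robust G-Computation Borrow from Exchangeable External Controls?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

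\centerline{\bf Abstract}

G-computation with variable selection (GC-VS) borrows from external controls through null source interactions in a generalized linear model, and remains consistent when that model is wrong. We ask whether it still borrows when the model is wrong but the external controls are exactly exchangeable. For a given pair of covariate distributions, we characterize the interaction contrasts that exchangeability forces to be null. Every other contrast is non-null for almost every outcome regression. For the logit link the answer is rigid: a contrast is forced to be null if and only if it concerns only strata that the model fits separately and within which there is no covariate shift. The proof rests on a characterization of parameter orthogonality in logistic regression. Under a continuous covariate shift, logistic and log-linear GC-VS therefore discard exchangeable controls asymptotically for almost every outcome regression, whatever terms are put in the model, including the true propensity score. The identity link behaves differently. One extra covariate and a change of origin make GC-VS borrow whenever either a propensity score model or an outcome model is correct, with no loss of model robustness.

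\section{Introduction}\label{sec:intro}

A hybrid control study adds external patients to the control arm of a randomized controlled trial (RCT). The two sources usually differ in their baseline covariates, and the standard justification for combining them is exchangeability: the mean control outcome is the same function of the covariates in both. Under this assumption the external data lower the semiparametric variance bound, and doubly robust estimators can attain the lower value \cite{li23,v24,xu26}.

Because exchangeability can fail, several methods let the data decide what to borrow. They penalize subject-specific biases \cite{g25} or the coefficients of a model for the bias \cite{c23,vdl24}. A particularly simple method is g-computation with variable selection (GC-VS), which fits a generalized linear model with source-by-covariate interactions and applies the adaptive lasso \cite{z06} to the interactions. Building on \cite{lu12}, Zhang, Han and Zhang \cite{zhz} showed that, with a canonical link, GC-VS is consistent and asymptotically normal even if the outcome regression (OR) model is misspecified. Any efficiency gain comes from interactions whose maximum likelihood estimators converge to zero.

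If the OR model is correct, exchangeability makes every interaction null. If it is not, the limiting coefficients depend on the covariate distribution \cite{w82,s00,b19,h26}, and the relation between exchangeability and null interactions is unclear. GC-VS does not need all interactions to be null, however, and the analyst is free to choose the terms in the model. One might therefore hope that a suitable model retains the null interactions that matter. For example, including a function of the propensity score (PS) makes several other regression estimators doubly robust \cite{br05}.

In this article, we determine when exchangeability guarantees a null interaction. We first show that borrowing hinges on a single interaction, the intercept. We then give a formula for the space of guaranteed null contrasts and prove that any contrast outside it is almost never null. Our main result evaluates this space for every logistic model and every pair of overlapping, compactly supported covariate distributions. It contains only the trivial contrasts, which compare two fits of the same submodel to the same subpopulation. Thus no choice of covariates rescues logistic GC-VS under a continuous covariate shift, and we prove the same for the log link. For the identity link the space can be larger, and we use this to construct a version of GC-VS whose borrowing is doubly robust.

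Section \ref{sec:meth} presents these results and relates them to earlier work. Section \ref{sec:ex} gives three examples, and Section \ref{sec:disc} discusses limitations. Proofs are in Appendix A.

\section{Methodology}\label{sec:meth}

\subsection{Basic Notations}

We observe $n$ independent copies of $(Z,X,A,Y)$, where $Z$ indicates RCT membership, $X$ is a covariate vector, $A$ indicates experimental treatment, and $Y$ is an outcome with $\E Y^2<\infty$. External subjects have $A=0$. Within the RCT, $A$ is independent of $X$ and the potential outcomes $Y(0),Y(1)$. Let $\tau=\pr(Z=1)$ and $\pi=\pr(A=1|Z=1)$, both in $(0,1)$, and put $p_1=\tau(1-\pi)$ and $p_0=1-\tau$. The sample contains $n_1$ RCT subjects, of whom $n_c$ are controls. The estimands are $\mu_a=\E\{Y(a)|Z=1\}$ and $\delta=g(\mu_1)-g(\mu_0)$ for a smooth function $g$.

Write $P_z$ for the distribution of $X$ given $Z=z$ and $\E_z$ for the corresponding expectation. We assume that $P_0$ and $P_1$ are mutually absolutely continuous with compact support $\cX$, and write $r=dP_1/dP_0$. The working model uses a design vector $W=w(X)\in\R^J$, where $w$ is continuous, its first component is 1, and $\E_1(WW')$ is nonsingular. The usual choice is $W=(1,X')'$, but $W$ may omit covariates or include transformations. Let $\cV=\{b'W:b\in\R^J\}$ be the space of linear predictors, and let $\iota=(1,0,\dots,0)'$. Functions of $X$ that agree almost surely are identified.

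\subsection{The GC-VS Method}

The working model is
$$
\E(Y|A=0,Z,X)=h\{W'\beta+(1-Z)W'\gamma\},
$$
where $h$ is the identity, exponential or expit function, with derivative $\dot h$ and antiderivative $\kappa$. Its log-likelihood is
$$
\ell_n(\beta,\gamma)=\sum_{i=1}^n(1-A_i)\{Y_iu_i-\kappa(u_i)\},\qquad u_i=W_i'\beta+(1-Z_i)W_i'\gamma.
$$
The maximizer $(\widehat\beta^\ml,\widehat\gamma^\ml)$ converges to $(\beta^*,\gamma^*)$, where $\gamma^*=\beta^*_\ec-\beta^*$ and
\begin{equation}\label{eq:limits}
\E[Z(1-A)\{Y-h(W'\beta^*)\}W]=0,\qquad \E[(1-Z)\{Y-h(W'\beta^*_\ec)\}W]=0.
\end{equation}
We assume that these equations have solutions. Interaction $j$ is null if $\gamma_j^*=0$.

Let $(\widehat\beta^\vs,\widehat\gamma^\vs)$ maximize $\ell_n(\beta,\gamma)-\lambda_n\sum_j|\gamma_j|/|\widehat\gamma_j^\ml|$, with $\gamma_j$ held at zero if $\widehat\gamma_j^\ml=0$. As in \cite{zhz}, we take $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$. The GC-VS estimator of $\mu_0$ is
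$$
\widehat\mu_0^\vs=n_1^{-1}\sum_{i=1}^nZ_ih(W_i'\widehat\beta^\vs).
$$
Replacing $\widehat\beta^\vs$ by $\widehat\beta^\ml$ gives the GC-RCT estimator $\widehat\mu_0^\rct$, which uses no external data. The two methods share an RCT-based estimator of $\mu_1$. We call two estimators asymptotically equivalent if they differ by $o_p(n^{-1/2})$.

\begin{prop}\label{prop:int}
Whether or not the working model is correct:
\begin{description}
\item{(a)} If $\gamma_1^*\ne0$, then GC-VS and GC-RCT are asymptotically equivalent for both $\mu_0$ and $\delta$.
\item{(b)} If $\gamma_1^*=0$, $\var(Y|Z=0,X)>0$ almost surely, and the regularity conditions of \cite{zhz} hold, then the influence function of $\widehat\mu_0^\vs$ depends on the external outcomes. In particular, $\widehat\mu_0^\vs$ and $\widehat\mu_0^\rct$ are not asymptotically equivalent.
\end{description}
\end{prop}

So GC-VS borrows to first order exactly when the intercept interaction is null. This sharpens Proposition 2 of \cite{zhz}: the variance inequalities proved there for $\mu_0$ and $\delta$ are equalities if only slopes are null. It also shows that the coding of the covariates matters. Centering $W$ at a point $c=(1,c_2,\dots,c_J)'$ turns the intercept interaction into $c'\gamma^*$. We therefore study all contrasts $c'\gamma^*$ together.

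\subsection{Null Interactions Implied by Exchangeability}\label{sec:null}

Let $C(\cX)$ be the space of continuous functions on $\cX$ with the supremum norm. By exchangeability we mean
\begin{equation}\label{eq:exch}
\E(Y|A=0,Z=1,X)=\E(Y|A=0,Z=0,X)=m(X),
\end{equation}
and in this subsection we write $m=h\circ\eta$ with $\eta\in C(\cX)$. Equations \eqref{eq:limits} then have unique solutions, which determine $\gamma^*=\gamma^*(\eta)$. With $(P_0,P_1,w,h)$ fixed, the space of \emph{guaranteed null contrasts} is
$$
\cC=\{c\in\R^J:c'\gamma^*(\eta)=0\text{ for all }\eta\in C(\cX)\}.
$$
To describe it, define
$$
H(\beta)=\E_1\{\dot h(W'\beta)WW'\},\qquad \cB=\{b\in\R^J:r(X)\,b'W\in\cV\}.
$$

We call a prior on $C(\cX)$ \emph{diffuse} if it is the law of an almost surely convergent series $\eta_0+\sum_i\xi_if_i$. Here $\eta_0$ and the $f_i$ are fixed, the $f_i$ span a dense subspace of $C(\cX)$, and the $\xi_i$ are independent with Lebesgue densities. Every Gaussian process with full support is diffuse, including one concentrated arbitrarily tightly around a member of the working model.

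\begin{prop}\label{prop:crit}
For each of the three links:
\begin{description}
\item{(a)} $\cC=\bigcap_{\beta\in\R^J}H(\beta)\cB$.
\item{(b)} If $c\notin\cC$, then $\{\eta:c'\gamma^*(\eta)=0\}$ is closed and nowhere dense in $C(\cX)$, and it has probability zero under every diffuse prior.
\end{description}
\end{prop}

One source of guaranteed null contrasts is obvious. If the model fits some subpopulation separately from the rest, and there is no covariate shift within it, then the two limiting fits agree on it. To make this precise, consider the algebra $\cA=\{f:f\cV\subset\cV\}$. It is contained in $\cV$, so each $f\in\cA$ satisfies a polynomial equation. Hence $f$ takes finitely many values, and the indicators of its level sets, being polynomials in $f$, belong to $\cA$. It follows that $\cA$ is spanned by the indicators of a finite partition $S_1,\dots,S_K$ of $\cX$ into sets of positive probability.

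We call $S_1,\dots,S_K$ the \emph{strata} of the working model. They form the finest partition with which the model is fully interacted. There are unique matrices $\Pi_k$ such that
$$
I(X\in S_k)W=\Pi_kW,
$$
and these are projections that sum to the identity and satisfy $\Pi_k\Pi_l=0$ for $k\ne l$. A contrast $c$ \emph{involves} stratum $k$ if $\Pi_kc\ne0$. Most models have just one stratum. This is the case if $\cX$ is connected, or if $W=(1,X')'$ for two or more covariates whose joint support is a product set.

The key step is the following fact about logistic regression, which does not involve the external population.

\begin{prop}\label{prop:orth}
For the logit link, $a'H(\beta)^{-1}c=0$ for all $\beta\in\R^J$ if and only if no stratum is involved in both $a$ and $c$.
\end{prop}

Thus two contrasts in a logistic model have asymptotically uncorrelated estimators at every parameter value only if they are estimated from disjoint sets of subjects. Our main result is part (b) of the next proposition.

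\begin{prop}\label{prop:class}
The guaranteed null contrasts are as follows.
\begin{description}
\item{(a)} For the identity link, $\cC=\{\E_1(vW):v\in\cV,\ rv\in\cV\}$.
\item{(b)} For the logit link, $c\in\cC$ if and only if $r$ is constant on every stratum that $c$ involves.
\item{(c)} For the log link, the condition in (b) is sufficient. It is also necessary if $c$ is interior to the convex cone generated by $w(\cX)$. Moreover, if $r$ is bounded and $\cC\ne\{0\}$, then $r$ is constant on a set of positive probability.
\end{description}
\end{prop}

Constancy of $r$ on $S_k$ means that $X$ has the same distribution in both sources given $X\in S_k$. The interior condition in (c) holds for the intercept when the covariates are centered at their population means.

\begin{prop}\label{prop:never}
We have $\cC=\{0\}$ in each of the following cases:
\begin{description}
\item{(a)} the link is logit, the model has one stratum, and $P_0\ne P_1$;
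\item{(b)} the link is logit or log, $r(X)$ is bounded with a continuous distribution, and $W$ is arbitrary;
\item{(c)} the link is the identity, $W=(1,X')'$, $X$ has a Lebesgue density, and $r$ is not a ratio of two affine functions.
\end{description}
In each case, under exchangeability and for almost every $\eta$ under any diffuse prior, all interactions are non-null and GC-VS is asymptotically equivalent to GC-RCT.
\end{prop}

Case (b) allows $W$ to be chosen with full knowledge of both covariate distributions. The conditions on $r$ in (b) and (c) both hold if $X$ has a Lebesgue density and RCT membership follows a linear logistic model with a nonzero slope.

\subsection{The GC-PS Method}\label{sec:ps}

Proposition \ref{prop:class}(a) leaves room for a remedy under the identity link. Let
$$
e(X)=\pr(Z=1|A=0,X)=\frac{p_1r(X)}{p_1r(X)+p_0}.
$$
Then $r(1-e)=(p_0/p_1)e$. If $e\in\cV$, it follows that $\E_1\{(1-e)W\}\in\cC$. By Proposition \ref{prop:int}, GC-VS can use this contrast once a change of origin has made it the intercept. This suggests the following method, which we call GC-PS.

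\begin{enumerate}
\item Fit a PS model and, optionally, an OR model with any link. Collect the estimates in $\widehat\theta$. Form a design vector $w(X;\widehat\theta)$ from the constant 1, the fitted PS, the fitted OR function if there is one, and any other terms.
\item Among all controls, regress $Z$ on this vector by least squares, obtaining fitted values $\widetilde e_i$. Center each non-constant column at its weighted mean over the internal controls, with weights $1-\widetilde e_i$.
\item Apply GC-VS with the identity link to the centered design. Call the result $\widehat\mu_0^\ps$.
\end{enumerate}
For a binary outcome, a logistic OR model can thus still be used. It enters through its fitted values, as in \cite{cf24}.

We assume that $\widehat\theta$ is asymptotically linear about some $\theta^*$, with influence function $\phi_\theta$. We also assume that $w(x;\theta)$ and its first two derivatives in $\theta$ are bounded near $\theta^*$, uniformly in $x$, and that $W^*=w(X;\theta^*)$ has a nonsingular second moment matrix. Let $\cV^*$ be the span of the components of $W^*$, and let $\dot W=\partial w(X;\theta^*)/\partial\theta'$. Write $e^*=a^{*\prime}W^*$ and $m^*=b^{*\prime}W^*$ for the population least squares projections of $Z$ and $Y$ among all controls, and $m_c^*$ for that of $Y$ among internal controls. Define
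\begin{align*}
T^*&=\E\{(1-A)(e^*-Z)Y\},\\
L&=\E[(1-A)\{(Y-m^*)a^{*\prime}\dot W-(e^*-Z)b^{*\prime}\dot W\}],\\
\phi_\rct&=Z(1-A)(Y-m_c^*)/p_1+Z(m_c^*-\mu_0)/\tau.
\end{align*}
Here $\phi_\rct$ is the influence function of GC-RCT with the same design.

\begin{prop}\label{prop:ps}
Under these conditions:
\begin{description}
\item{(a)} Without exchangeability or any correct model, $\widehat\mu_0^\ps$ is consistent for $\mu_0$ and asymptotically linear, with influence function
$$
\phi_\ps=\phi_\rct+I(T^*=0)\{(1-A)(e^*-Z)(Y-m^*)+L\phi_\theta\}/p_1.
$$
\item{(b)} Under \eqref{eq:exch}, if $e\in\cV^*$ or $m\in\cV^*$, then $T^*=0$ and $\pr(\widehat\gamma_1^\vs=0)\to1$.
\item{(c)} Suppose \eqref{eq:exch} holds, $e\in\cV^*$, and the control outcome has the same conditional variance $\sigma^2(X)$ in both sources. Let $\rho$ be the distance from $m$ to $\cV^*$ in $L_2(P_0+P_1)$, and put
$$
\phi_{\rm eff}=(1-A)e(Y-m)/p_1+Z(m-\mu_0)/\tau.
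$$
Then $\|\phi_\ps-\phi_{\rm eff}\|_2\le M\rho$ and
$$
\left|\var(\phi_\rct)-\var(\phi_\ps)-\E_1\{(1-e)\sigma^2\}/p_1\right|\le M(\rho+\rho^2),
$$
where $M$ depends only on $\tau$, $\pi$ and upper bounds for $\E Y^2$, $\E\|\phi_\theta\|^2$ and $\|a^{*\prime}\dot W\|$.
\end{description}
\end{prop}

For a binary outcome, the equal variance condition follows from \eqref{eq:exch}. Under that condition, $\phi_{\rm eff}$ is the control-arm part of the efficient influence function in \cite{li23}, so GC-PS attains the efficiency bound for $\mu_0$ when both models are correct. When only the PS model is correct, the gain changes by $O(\rho)$ under a small misspecification of the OR model. In the settings of Proposition \ref{prop:never}, an arbitrarily small generic misspecification removes the entire asymptotic gain of GC-VS.

\subsection{Connections with Earlier Work}

The dependence of misspecified regression coefficients on the covariate distribution is classical \cite{w82,s00}. Hjort \cite{h26} points out that two logistic regression studies with the same response function but different sampling schemes estimate different parameters. The closest general theory is that of Buja et al.\ \cite{b19}, who fix the conditional distribution of the outcome and characterize functionals that are invariant to all changes in the covariate distribution. In a hybrid control study, the two covariate distributions are fixed and the outcome regression is unknown. Invariance of one contrast under one shift is not settled by that theory, and it can hold non-trivially, as Section \ref{sec:ps} shows. To our knowledge, Propositions \ref{prop:crit}, \ref{prop:orth} and \ref{prop:class}(b,c) are new.

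A related distinction between links was found by Gail et al.\ \cite{g84}. Omitting a covariate in a randomized experiment preserves the treatment coefficient under the identity and log links, but not under the logit link. Their result concerns one coefficient in one type of design, whereas Proposition \ref{prop:class}(b) classifies all contrasts in all logistic designs of the kind considered here. Proposition \ref{prop:class}(a) is elementary and is a two-sample form of the observation that least squares estimators are implicit weighting estimators \cite{r07,k11}.

The ingredients of GC-PS also have precedents. Using a function of the PS as a regressor is familiar \cite{br05}. The centering uses overlap weights \cite{lmz18}, and the new origin is the center of accuracy in the comparison of regression lines \cite{r80}. The resulting intercept interaction is an E-estimator in the sense of \cite{rmn92}, and thresholding it resembles test-then-pool integration \cite{y23}. The point of Proposition \ref{prop:ps} is that linear GC-VS can be made to behave in this way through its design matrix alone, which Proposition \ref{prop:never}(b) rules out for the other two links under a continuous shift.

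\section{Examples}\label{sec:ex}

Our first example is Scenario B of \cite{zhz}, modified so that the controls are exchangeable. The covariates are $N_3(0,I)$ in the RCT and $N_3(\nu,I)$ externally, with $\nu=(-0.2,0.4,1)'$. The working model is linear in $X$, and $m$ is a linear function plus $0.5X_1X_2+0.25(X_3^2-1)$. The covariates are unbounded, but $\gamma^*$ can be computed directly. Under $N_3(\nu,I)$, the linear projections of $X_1X_2$ and $X_3^2-1$ are $\nu_2X_1+\nu_1X_2-\nu_1\nu_2$ and $2\nu_3X_3-\nu_3^2$. Both vanish when $\nu=0$, so
$$
\gamma^*=(-0.21,\ 0.2,\ -0.1,\ 0.5)'.
$$
No interaction is null. The simulation in \cite{zhz} obtains null interactions by subtracting this vector from the external regression coefficients. In that scenario, GC-VS borrows because a departure from exchangeability cancels the effect of misspecification.

The second example separates the logit link from the other two. Let $X_1$ and $X_2$ be binary and independent in each source, let only the prevalence of $X_1$ differ between sources, and take $W=(1,X_1,X_2)'$. The means $\bar m_j=\E_z\{m(X)|X_1=j\}$ do not depend on $z$. The limiting coefficient of $X_1$ is $\bar m_1-\bar m_0$ under the identity link and $\log(\bar m_1/\bar m_0)$ under the log link, so its interaction is always null. Under the logit link, $\cC=\{0\}$ by Proposition \ref{prop:never}(a). The example also shows that the interior condition in Proposition \ref{prop:class}(c) cannot be dropped.

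The third example illustrates the logistic exceptions. Suppose that a logistic model is fully interacted with a binary disease stage, has no finer strata, and codes early stage as zero. The intercept then involves only the early stage stratum. Its interaction is null for every exchangeable outcome regression if early stage patients have the same covariate distribution in both sources. Otherwise it is almost never null. Neither the stage mix nor the covariate shift among late stage patients matters.

\section{Discussion}\label{sec:disc}

The consistency of GC-VS survives misspecification, but its ability to borrow from exchangeable controls generally does not. For binary outcomes we have identified all the exceptions. Propositions \ref{prop:crit} and \ref{prop:class} concern population coefficients, so they also bear on other methods that pool those coefficients found to agree across sources. They extend to likelihoods with fixed, bounded, positive weights $\omega_z(X)$ on replacing $r$ by $r\omega_1/\omega_0$. For a logistic model with one stratum, weighting guarantees a null contrast only if it equalizes the two covariate distributions completely.

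Our results are asymptotic at a fixed distribution, with a fixed number of model terms and the tuning rates of \cite{zhz}. We have not studied finite-sample performance or cross-validated tuning. In a small study, a mild misspecification may go undetected, and GC-VS will then pool with some bias. Like other estimators based on consistent selection \cite{lp08}, GC-PS should not be expected to give uniformly valid Wald intervals under local departures from exchangeability. Proposition \ref{prop:ps}(c) also guarantees a variance reduction only when $\rho$ is small enough.

One theoretical question remains open. For the log link, Proposition \ref{prop:crit}(a) determines $\cC$, but we have no description as explicit as Proposition \ref{prop:class}(b) when $r(X)$ has atoms. The second example suggests a connection with collapsibility in log-linear models.

\section*{Appendix A: Proofs}

\subsection*{Proof of Proposition \ref{prop:int}}

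\subsubsection*{Part (a)}

The penalty is at most $J\lambda_n$ at the maximum likelihood estimate, so
\begin{equation}\tag{A.1}
\ell_n(\widehat\beta^\ml,\widehat\gamma^\ml)-\ell_n(\widehat\beta^\vs,\widehat\gamma^\vs)\le J\lambda_n=o(n).
\end{equation}
The concave function $\ell_n/n$ converges, uniformly on compact sets, to a strictly concave function maximized at $(\beta^*,\gamma^*)$. Hence $\widehat\beta^\vs$ and $\widehat\beta^\ml$ both converge in probability to $\beta^*$.

Stationarity in $\beta_1$ says that the residuals of all controls sum to zero. Stationarity in $\gamma_1$ says that the external residuals sum to $s\lambda_n/|\widehat\gamma_1^\ml|$ for some $s\in[-1,1]$. Let $\bar Y_c$ be the mean outcome of the internal controls, and let
$$
\Delta_n(\beta)=n_1^{-1}\sum_iZ_ih(W_i'\beta)-n_c^{-1}\sum_iZ_i(1-A_i)h(W_i'\beta).
$$
Then
$$
\widehat\mu_0^\rct=\bar Y_c+\Delta_n(\widehat\beta^\ml),\qquad
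\widehat\mu_0^\vs=\bar Y_c+\Delta_n(\widehat\beta^\vs)+\frac{s\lambda_n}{n_c|\widehat\gamma_1^\ml|}.
$$
If $\gamma_1^*\ne0$, the last term is $O_p(\lambda_n/n)=o_p(n^{-1/2})$. The gradient of $\Delta_n$ is a difference of two averages of $\dot h(W'\beta)W$, which have the same expectation by randomization. For $\beta$ in a compact set these functions form a Lipschitz parametric class, which is Donsker \cite[Example 19.7]{v98}. The gradient is therefore uniformly $O_p(n^{-1/2})$, and $\Delta_n(\widehat\beta^\vs)-\Delta_n(\widehat\beta^\ml)=o_p(n^{-1/2})$. The statement for $\delta$ follows by the delta method.

\subsubsection*{Part (b)}

Let $\mathcal J=\{j:\gamma_j^*\ne0\}$. By Proposition 1 of \cite{zhz} and its proof, the influence function of $\widehat\mu_0^\vs$ is
$$
Z\{h(W'\beta^*)-\mu_0\}/\tau+\iota'H(\beta^*)\psi,
$$
where $\psi$ is the influence function of the maximum likelihood estimator of $\beta$ in the model that retains only the interactions in $\mathcal J$. That model has design vector $D=(W',(1-Z)W_{\mathcal J}')'$. With $u^*=W'\beta^*+(1-Z)W'\gamma^*$, the second term equals $(1-A)(t'D)\{Y-h(u^*)\}$, where $t=(t_\beta',t_\gamma')'$ solves
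$$
\E\{(1-A)\dot h(u^*)DD'\}\,t=\begin{pmatrix}H(\beta^*)\iota\\0\end{pmatrix}.
$$
Suppose that $t'D=0$ almost surely given $Z=0$. Since $1\notin\mathcal J$, the first component of $t_\beta$ is zero. But the first $J$ equations reduce to $p_1H(\beta^*)t_\beta=H(\beta^*)\iota$, giving $t_\beta=\iota/p_1$, a contradiction. So the influence function depends on the external outcomes, whereas that of $\widehat\mu_0^\rct$ vanishes when $Z=0$. \qed

\subsection*{Proof of Proposition \ref{prop:crit}}

The map $M_z(\beta)=\E_z\{h(W'\beta)W\}$ is the gradient of a strictly convex function. It is real analytic because $W$ is bounded, and its Jacobian $H_z(\beta)=\E_z\{\dot h(W'\beta)WW'\}$ is positive definite. It therefore has an analytic inverse on its open range. For $\eta\in C(\cX)$, the values of $m=h\circ\eta$ lie in a compact subset of the open interval $h(\R)$. Thus $\E_z\{mW'\beta-\kappa(W'\beta)\}\to-\infty$ as $\|\beta\|\to\infty$, and $\E_z(mW)$ lies in the range of $M_z$. We obtain
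\begin{equation}\tag{A.2}
\gamma^*(\eta)=M_0^{-1}[\E_0\{h(\eta)W\}]-M_1^{-1}[\E_1\{h(\eta)W\}].
\end{equation}
This map is continuous on $C(\cX)$ and analytic on every finite-dimensional affine subspace. Note that $H_1=H$.

\subsubsection*{Part (a)}

Let $c\in\cC$, fix $\beta$, and put $b=H(\beta)^{-1}c$ and $\widetilde b=H_0(\beta)^{-1}c$. Differentiating $c'\gamma^*(W'\beta+tf)=0$ at $t=0$ by means of (A.2) gives
$$
\E_0[\dot h(W'\beta)f(X)\{\widetilde b'W-r(X)\,b'W\}]=0\quad\text{for all }f\in C(\cX).
$$
Hence $r\,b'W=\widetilde b'W$ almost surely. So $b\in\cB$ and $c\in H(\beta)\cB$.

Conversely, suppose that $H(\beta)^{-1}c\in\cB$ for all $\beta$, and fix $\eta$. For $b\in\cB$, both $v=b'W$ and $rv$ belong to $\cV$, so \eqref{eq:limits} and \eqref{eq:exch} give
$$
\E_1\{vh(W'\beta^*_\ec)\}=\E_0\{rvh(W'\beta^*_\ec)\}=\E_0(rvm)=\E_1(vm)=\E_1\{vh(W'\beta^*)\}.
$$
Thus $a=M_1(\beta^*_\ec)-M_1(\beta^*)$ is orthogonal to $\cB$. For $0\le t\le1$, let $\beta_t=M_1^{-1}\{M_1(\beta^*)+ta\}$. This is well defined, being the limiting RCT coefficient for the regression function $(1-t)h(W'\beta^*)+th(W'\beta^*_\ec)$. The path runs from $\beta^*$ to $\beta^*_\ec$, and $d(c'\beta_t)/dt=a'H(\beta_t)^{-1}c=0$. Therefore $c'\gamma^*(\eta)=0$.

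\subsubsection*{Part (b)}

Let $F(\eta)=c'\gamma^*(\eta)$, which is not identically zero. Its zero set is closed by continuity. If $F$ vanished on a ball, analyticity would make it vanish on every line through the center, and hence everywhere. So the zero set is nowhere dense.

Now draw $\eta$ from a diffuse prior. Let $B_k$ be the event that $F$ vanishes identically on $\eta+\spn(f_1,\dots,f_k)$; it depends only on $(\xi_i)_{i>k}$. Conditionally on these variables and outside $B_k$, $F(\eta)$ is a nonzero analytic function of $(\xi_1,\dots,\xi_k)$, whose zero set has Lebesgue measure zero. Thus $\pr\{F(\eta)=0,\,B_k^c\}=0$ for each $k$. On $\bigcap_kB_k$, $F$ would vanish on a dense set and hence everywhere, so this intersection is empty. It follows that $\pr\{F(\eta)=0\}=0$. \qed

\subsection*{Proof of Proposition \ref{prop:orth}}

For any link, $\Pi_kH(\beta)=\E_1\{I(X\in S_k)\dot h(W'\beta)WW'\}=H(\beta)\Pi_k'$. Hence
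\begin{equation}\tag{A.3}
H(\beta)^{-1}\Pi_k=\Pi_k'H(\beta)^{-1},
\end{equation}
and $a'H(\beta)^{-1}c=\sum_k(\Pi_ka)'H(\beta)^{-1}(\Pi_kc)$. This proves sufficiency.

Necessity is trivial if $J=1$. Let $J\ge2$, suppose that $a'H(\beta)^{-1}c=0$ for all $\beta$, and let $\cS=w(\cX)$ be the support of $W$.

\subsubsection*{Step 1: Every hyperplane spanned by points of $\cS$ contains $a$ or $c$}

Let $W_1,\dots,W_{J-1}$ be independent copies of $W$ under $P_1$. Define the random vector $N$ by $N'y=\det(W_1,\dots,W_{J-1},y)$ for $y\in\R^J$. Apply the integral form of the Cauchy--Binet formula (Andr\'eief's identity) to $H(\beta)+tca'$ and compare coefficients of $t$. This gives
\begin{equation}\tag{A.4}
0=(J-1)!\,a'\adj\{H(\beta)\}c=\E\Big\{(N'a)(N'c)\prod_{i=1}^{J-1}\dot h(W_i'\beta)\Big\}.
\end{equation}
We integrate this identity against a function of $\beta$ chosen to produce a square in the limit. Let $k(\beta)=(a'\beta)(c'\beta)\exp(-\|\beta\|^2)$, and for $R>0$ put
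$$
I_R=\frac1R\int_{\R^J}k(\beta/R)\prod_{i=1}^{J-1}\dot h(W_i'\beta)\,d\beta.
$$
Since $k$ is integrable and $N$ and $\dot h$ are bounded, (A.4) and Fubini's theorem give $\E\{(N'a)(N'c)I_R\}=0$.

On $\{N\ne0\}$, let $\omega=N/\|N\|$ and change variables to $u_i=W_i'\beta$ and $s=\omega'\beta/R$. Then $du\,ds=R^{-1}\|N\|\,d\beta$ and $\beta/R=s\omega+y(u)/R$, where $y(u)$ is orthogonal to $\omega$ and does not depend on $R$. Therefore
$$
I_R=\frac1{\|N\|}\iint k\{s\omega+y(u)/R\}\prod_{i=1}^{J-1}\dot h(u_i)\,du\,ds.
$$
Now $|k\{s\omega+y(u)/R\}|\le\|a\|\|c\|\exp(-s^2/2)$. Also $\int\dot h=1$, and this integrability is what distinguishes the logit link from the other two. It follows that $|I_R|\le\sqrt{2\pi}\,\|a\|\|c\|/\|N\|$ and, by dominated convergence,
$$
I_R\to\frac{(a'\omega)(c'\omega)}{\|N\|}\int s^2\exp(-s^2)\,ds\qquad(R\to\infty).
$$
The product $(N'a)(N'c)I_R$ vanishes when $N=0$ and is bounded by a constant times $\|N\|$. A second application of dominated convergence yields
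$$
\E\{\|N\|(a'\omega)^2(c'\omega)^2I(N\ne0)\}=0.
$$
So $(N'a)(N'c)=0$ almost surely. By continuity,
\begin{equation}\tag{A.5}
\det(y_1,\dots,y_{J-1},a)\det(y_1,\dots,y_{J-1},c)=0\quad\text{for all }y_1,\dots,y_{J-1}\in\cS.
\end{equation}

\subsubsection*{Step 2: The support splits}

We use a basis exchange argument of the kind familiar from matroid connectivity \cite{o11}. Take any basis of $\R^J$ consisting of points of $\cS$. Say that a vector \emph{uses} a basis element if its coordinate on that element is nonzero. By (A.5) and Cramer's rule, no element is used by both $a$ and $c$. Join two basis elements by an edge if some point of $\cS$ uses both. We claim that no path leads from an element used by $c$ to an element used by $a$.

Otherwise, choose a basis and such a path $b_0,\dots,b_l$ with $l$ as small as possible over all bases. Then $l\ge1$. For $0\le i<l$, let $y_i\in\cS$ use both $b_i$ and $b_{i+1}$. By minimality, $c$ does not use $b_1$, and none of $a,y_1,\dots,y_{l-1}$ uses $b_0$. Replace $b_0$ in the basis by $y_0$. The expansions of $a,y_1,\dots,y_{l-1}$ are unchanged. The coordinate of $c$ on $b_1$ becomes $-c[b_0]\,y_0[b_1]/y_0[b_0]\ne0$, where brackets denote coordinates in the old basis. Hence $b_1,\dots,b_l$ is a shorter path of the same kind in the new basis. This contradiction proves the claim.

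Fix a basis. Let $U$ be the span of the connected components that contain an element used by $c$, and let $\widetilde U$ be the span of the other components. Then $\R^J=U\oplus\widetilde U$, $c\in U$ and $a\in\widetilde U$. The elements used by any one point of $\cS$ are mutually adjacent, so $\cS\subset U\cup\widetilde U$. The projection $\Pi$ onto $U$ along $\widetilde U$ thus satisfies $\Pi W=I(W\in U)W$. Consequently $I(W\in U)\in\cA$, and $\Pi=\sum_{k\in\mathcal I}\Pi_k$ for some index set $\mathcal I$. For $k\in\mathcal I$ we have $\Pi_ka=\Pi_k\Pi a=0$. For $k\notin\mathcal I$ we have $\Pi_kc=\Pi_k\Pi c=0$. \qed

\subsection*{Proof of Proposition \ref{prop:class}}

Let $\cL=\spn\{H(\beta)^{-1}c:\beta\in\R^J\}$. By Proposition \ref{prop:crit}(a), $c\in\cC$ if and only if $\cL\subset\cB$.

\subsubsection*{Part (a)}

Here $H(\beta)=\E_1(WW')$ for all $\beta$, so $\cC=\E_1(WW')\cB$.

\subsubsection*{Part (b)}

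By (A.3), the linear predictor with coefficient $H(\beta)^{-1}\Pi_kc$ is $I(X\in S_k)c'H(\beta)^{-1}W$. If $r$ is constant on $S_k$, multiplication by $r$ only rescales it, so $H(\beta)^{-1}\Pi_kc\in\cB$. Summing over the strata that $c$ involves proves sufficiency, for any link.

Conversely, let $c\in\cC$ and $\Pi_kc\ne0$. By Proposition \ref{prop:orth}, every $a$ orthogonal to $\cL$ satisfies $\Pi_ka=0$. Taking orthogonal complements, the range of $\Pi_k'$ is contained in $\cL$, and hence in $\cB$. Thus, for every $b\in\R^J$,
$$
rI(X\in S_k)\,b'W=r\,(\Pi_k'b)'W\in\cV.
$$
This says that $rI(X\in S_k)\in\cA$, so $r$ is constant on $S_k$.

\subsubsection*{Part (c)}

Sufficiency was proved in (b). Let $\cK$ be the convex cone generated by $\cS=w(\cX)$. It is closed, has nonempty interior and contains no line. The range of $M_1(\beta)=\E_1\{\exp(W'\beta)W\}$ is the interior of $\cK$. Indeed, $M_1(\beta)$ lies on no supporting hyperplane, and for interior $y$ the function $y'\beta-\E_1\exp(W'\beta)$ tends to $-\infty$ as $\|\beta\|\to\infty$.

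Call $b$ a \emph{tangent normal} if it is the only unit outer normal to $\cK$ at some boundary point. A closed convex set with nonempty interior is the intersection of its tangent half-spaces \cite[Theorem 18.8]{r70}. Since $\cK$ contains no line, the tangent normals span $\R^J$. We claim that
\begin{equation}\tag{A.6}
\text{every tangent normal $b$ with $c'b\ne0$ belongs to $\cL$.}
\end{equation}

Let $b$ be the tangent normal at $y$, and suppose $b\notin\cL$. Choose $a$ orthogonal to $\cL$ with $a'b>0$. The ray $\{y-ta:t>0\}$ meets the interior of $\cK$; otherwise a separating hyperplane would provide a second unit outer normal at $y$. So $\beta_t=M_1^{-1}(y-ta)$ is defined for small $t>0$. Moreover $c'\beta_t$ is constant, since its derivative is $-a'H(\beta_t)^{-1}c=0$.

Because $y$ is not in the range of $M_1$, $\|\beta_t\|\to\infty$ as $t\downarrow0$. Let $\bar b$ be a limit point of $\beta_t/\|\beta_t\|$, so that $c'\bar b=0$. The first component of $M_1(\beta_t)$ is $\E_1\exp(W'\beta_t)$ and remains bounded, so $\bar b'W\le0$ almost surely by Fatou's lemma. Since $u\exp(u)\ge-1$, we also have $\beta_t'M_1(\beta_t)\ge-1$, and therefore $\bar b'y\ge0$. Thus $\bar b$ is a unit outer normal at $y$. It must equal $b$, so $c'b=0$. This proves (A.6).

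If $c\in\cC$ is interior to $\cK$, then $c'b<0$ for every tangent normal. By (A.6), $\cB=\R^J$. So $r\in\cA$, and $r$ is constant on every stratum.

Finally, let $c\in\cC$ be any nonzero vector and suppose $r\le\bar r<\infty$. Some tangent normal $b$, at a point $y$, has $c'b\ne0$. By (A.6), $r\,b'W=\widetilde b'W$ for some $\widetilde b$. The inequalities $\bar r\,b'W\le\widetilde b'W\le0$ extend by continuity and linearity to all points of $\cK$. Since $b'y=0$, they give $\widetilde b'y=0$. So $\widetilde b$ is an outer normal at $y$ and must be a multiple of $b$. Hence $r$ is constant on $\{b'W\ne0\}$, which has positive probability. \qed

\subsection*{Proof of Proposition \ref{prop:never}}

Every nonzero contrast involves some stratum, so cases (a) and (b) follow from Proposition \ref{prop:class}(b,c). In case (c), a nonzero affine function $v$ is nonzero almost surely, so $rv\in\cV$ would make $r$ a ratio of affine functions. Thus $\cB=\cC=\{0\}$. For the last assertion, apply Proposition \ref{prop:crit}(b) to each coordinate vector and then use Proposition \ref{prop:int}(a). \qed

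\subsection*{Proof of Proposition \ref{prop:ps}}

\subsubsection*{Part (a)}

Put
$$
q=\sum_i(1-A_i)(Z_i-\widetilde e_i)^2,\qquad T_n=n^{-1}\sum_i(1-A_i)(\widetilde e_i-Z_i)Y_i.
$$
By the normal equations, $q$ equals $\sum_iZ_i(1-A_i)(1-\widetilde e_i)$, the sum of the centering weights. Also $q/n$ converges in probability to $\E\{(1-A)(Z-e^*)^2\}\ge\E\{(1-A)e(1-e)\}>0$. The centering vector therefore converges in probability to a finite limit.

Let $W_i$ now denote the centered design vectors. Let $G_1$ and $G_0$ be the sums of $W_iW_i'$ over internal and external controls, and put $G=G_0+G_1$. Both $G_1/n$ and $G_0/n$ have positive definite limits. With $u=\beta-\widehat\beta^\ml$ and $d=\widehat\gamma^\ml-\gamma$, we have, up to a constant,
$$
-2\ell_n=u'G_1u+(u-d)'G_0(u-d).
$$
For fixed $d$, this is minimized when $G_1u=Qd$, with minimum $d'Qd$, where $Q=G_1G^{-1}G_0=G_0G^{-1}G_1$.

Since $W_i'G^{-1}G_1\iota=\widetilde e_i$ and $W_i'G^{-1}G_0\iota=1-\widetilde e_i$, the centering gives
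$$
Q\iota=\sum_iZ_i(1-A_i)(1-\widetilde e_i)W_i=q\iota.
$$
Writing $\widehat\beta^\ml_\ec=\widehat\beta^\ml+\widehat\gamma^\ml$ and using the normal equations in each source, we also obtain
$$
q\widehat\gamma_1^\ml=\iota'G_1G^{-1}G_0\widehat\beta^\ml_\ec-\iota'G_0G^{-1}G_1\widehat\beta^\ml=nT_n.
$$
The penalized problem for $\gamma_1$ thus separates from that for the slopes, and it is solved by soft thresholding:
$$
q(\widehat\gamma_1^\ml-\widehat\gamma_1^\vs)=nT_n\chi_n,\qquad \chi_n=\min\{1,\lambda_nq/(nT_n)^2\}.
$$
Let $\bar W_1$ and $\bar W_c$ be the means of $W_i$ over the RCT and over its controls. At the solution, $n_c\bar W_c'u=\iota'G_1u=\iota'Qd=nT_n\chi_n$. Therefore
\begin{equation}\tag{A.7}
\widehat\mu_0^\ps=\widehat\mu_0^\rct+(n/n_c)T_n\chi_n+(\bar W_1-\bar W_c)'u.
\end{equation}

By randomization and a Taylor expansion in $\theta$, $\bar W_1-\bar W_c$ differs by $o_p(n^{-1/2})$ from the same difference of means for $W^*$, which is $O_p(n^{-1/2})$. Hence $\widehat\mu_0^\rct=\bar Y_c+(\bar W_1-\bar W_c)'\widehat\beta^\ml$ has influence function $\phi_\rct$. By (A.1), $u'G_1u\le2J\lambda_n$. So $u=o_p(1)$, and the last term in (A.7) is $o_p(n^{-1/2})$.

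Next write $\widetilde e_i=\widehat a'w(X_i;\widehat\theta)$ in the uncentered design, where $\widehat a-a^*=O_p(n^{-1/2})$. By the normal equations,
$$
T_n=n^{-1}\sum_i(1-A_i)\{\widehat a'w(X_i;\widehat\theta)-Z_i\}\{Y_i-b^{*\prime}w(X_i;\widehat\theta)\}.
$$
Expand in $(\widehat a,\widehat\theta)$ about $(a^*,\theta^*)$. The derivative in $a$ has mean $\E\{(1-A)(Y-m^*)W^*\}=0$, and the derivative in $\theta$ has mean $L$. Thus
\begin{equation}\tag{A.8}
T_n=n^{-1}\sum_i\{(1-A_i)(e_i^*-Z_i)(Y_i-m_i^*)+L\phi_{\theta,i}\}+o_p(n^{-1/2}),
\end{equation}
where the summands have mean $T^*$. If $T^*\ne0$, then $T_n\chi_n=O_p(\lambda_n/n)=o_p(n^{-1/2})$. If $T^*=0$, then $(nT_n)^2/q=O_p(1)$, so $\chi_n=1$ and $\widehat\gamma_1^\vs=0$ with probability tending to one. Substituting (A.8) into (A.7) proves (a).

\subsubsection*{Part (b)}

Under \eqref{eq:exch}, conditioning on $(A,Z,X)$ and then on $(A,X)$ gives
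$$
T^*=\E\{(1-A)(e^*-Z)(Y-m^*)\}=\E\{(1-A)(e^*-e)(m-m^*)\}.
$$
If $e\in\cV^*$ then $e^*=e$, and if $m\in\cV^*$ then $m^*=m$. In either case $T^*=0$, and the assertion about $\widehat\gamma_1^\vs$ was proved in (a).

\subsubsection*{Part (c)}

Now $e^*=e$ and $L=\E\{(1-A)(m-m^*)a^{*\prime}\dot W\}$. Let $\phi_0=Z(1-A)(Y-m)/p_1+Z(m-\mu_0)/\tau$. Direct subtraction gives
\begin{align*}
\phi_\rct-\phi_0&=Z\{(1-A)/p_1-1/\tau\}(m-m_c^*),\\
\phi_\ps-\phi_{\rm eff}&=\phi_\rct-\phi_0+\{(1-A)(e-Z)(m-m^*)+L\phi_\theta\}/p_1.
\end{align*}
The functions $m_c^*$ and $m^*$ are the projections of $m$ onto $\cV^*$ in $L_2(P_1)$ and $L_2(p_0P_0+p_1P_1)$, and each projection error is at most $\rho$. By the Cauchy--Schwarz inequality, both displayed differences have $L_2$ norm at most a constant of the stated kind times $\rho$. Finally, $\E\{(1-A)e^2\sigma^2\}=p_1\E_1(e\sigma^2)$, so
$$
\var(\phi_0)-\var(\phi_{\rm eff})=\E_1\{(1-e)\sigma^2\}/p_1.
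$$
The variance bound follows because $\|\phi_0\|_2$ and $\|\phi_{\rm eff}\|_2$ are bounded in terms of $\tau$, $\pi$ and $\E Y^2$. \qed

\end{document}
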